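\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bit}{\operatorname{bit}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{Sigmoid networks of fixed depth approximate smooth functions
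faster than ReLU networks}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We consider the uniform approximation of $p$-smooth functions of $d$ variables
by fully connected sigmoid networks of fixed depth with $W_0$ weights. Langer
obtained the rate $W_0^{-p/d}$. The best rate available so far is
$(W_0\ln W_0)^{-p/d}$. It is inherited from ReLU networks, for which it is
optimal even with arbitrary weights. We show that it is not optimal for the
sigmoid: five hidden layers achieve
$(W_0\ln W_0\,(\ln\ln W_0)^{\gamma})^{-p/d}$ for every $\gamma<1/2$. More
precisely, if the weights are bounded by $\alpha$, then the worst-case error has
the exact order $(W_0(\ln W_0+\ln\ln\alpha))^{-p/d}$ in a range that extends
from polynomial to superexponential values of $\alpha$. As a consequence, the VC
dimension of sigmoid networks of fixed depth is not $O(W_0\ln W_0)$.

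\section{Introduction}
A basic task in the theory of deep neural networks (DNNs) is to determine the
accuracy that a given architecture can reach. A single hidden layer of
sufficient width approximates every continuous function on a cube (\cite{C89}).
Rates of approximation require regularity, which we measure as follows.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $f:\R^d\to\R$
$(p,C)$-smooth if it is $q$ times continuously differentiable and
$|\partial^{\bl}f(\x)-\partial^{\bl}f(\z)|\le C\|\x-\z\|^s$ holds for all
$\x,\z\in\R^d$ and all multi-indices with $\|\bl\|_1=q$.
\end{definition}

Our starting point is the theorem of Langer \cite{L21}. It states that sigmoid
networks with $8+\lceil\log_2\max\{d,q+1\}\rceil$ hidden layers, width of order
$M^d$ and weights polynomial in $M$ approximate such functions uniformly with an
error of order $M^{-2p}$. In terms of the total number $W_0\asymp M^{2d}$ of
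weights this is $W_0^{-p/d}$. The same order in $L_2$, at a depth independent of
$p$ and $d$, was obtained in \cite{LWWZ26}. For ReLU networks of fixed depth,
\cite{SYZ22} (for $p\le1$) and \cite{N26} (for all $p$) proved the rate
\begin{equation}\label{relu}
(W_0\ln W_0)^{-p/d}.
\end{equation}
By \cite{ZLZ24} it carries over to the sigmoid if the width is tripled and the
depth is doubled. To our knowledge \eqref{relu} is the best known rate for
sigmoid networks of fixed depth. No piecewise polynomial activation function can
improve on it, whatever the size of the weights, because the VC dimension is
then $O(W_0\ln W_0)$ (\cite{BMM98}). Faster rates are known for specially
designed activation functions with a periodic part (see \cite{LSYZ26} and the
references there).

In this article we show that the ordinary sigmoid also gives a faster rate than
\eqref{relu}, and we determine how large the weights must be for this to happen.
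The logarithm in \eqref{relu} comes from bit extraction (\cite{BMM98,Y18}): a
network of width $r$ and fixed depth can read about $\ln r$ binary digits of a
stored number. We construct two sigmoid layers that read
$\ln r\,(\ln\ln r)^{\gamma}$ digits, for any $\gamma<1/2$.

The construction builds on Frijio's disproof of the $\tau$-conjecture for Newton
polygons \cite{F26}, which names the subexponential algorithm for 3-SAT
\cite{Cl26} among its sources. Frijio writes a theta sum with $2^n$ terms as a
sum of products of sparse polynomials of total size
$\exp(O(n/(\ln n)^{1/4}))$. We need a multilinear version with bounds on the
coefficients. We prove it in full, with any exponent below $1/2$ in place of
$1/4$. The theta sum and its encoding in Lemma~\ref{le7} are taken from
\cite{F26}, and we do not claim the existence of such short formulas as new. The
separation identity and graph reduction of \cite{F26} are replaced here by an
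argument on the hypercube.

We use the network class of \cite{L21}. Let $\sigma(x)=1/(1+e^{-x})$, applied
componentwise. Then $\F(L,r,\alpha)$ consists of all functions
\[
\mathcal L_L\circ\sigma\circ\mathcal L_{L-1}\circ\dots\circ\sigma\circ\mathcal L_0
\]
with affine maps $\mathcal L_0:\R^d\to\R^r$,
$\mathcal L_1,\dots,\mathcal L_{L-1}:\R^r\to\R^r$ and $\mathcal L_L:\R^r\to\R$
whose coefficients, including the constant terms, are at most $\alpha$ in
absolute value. Thus $L$ is the number of hidden layers and $r$ is the width.

\subsection{Notation}
We fix $d\in\N$, $p=q+s$, $C>0$ and $a\ge1$. By $\Hc$ we denote the set of
$(p,C)$-smooth functions whose partial derivatives of orders $0,\dots,q$ are
bounded by $C$ on $[-2a,2a]^d$. We write $\|f\|_{\infty,A}=\sup_A|f|$ and
$[k]=\{0,\dots,k-1\}$. The binary digits of $t\in\N_0$ are $\bit_i(t)$, so that
$t=\sum_{i\ge0}\bit_i(t)2^i$. Unless stated otherwise, $c,c_1,c_2,\dots$ are
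positive constants that depend at most on $d$ and $p$. The value of $c$ may
change from line to line.

\subsection{Outline}
Section~\ref{se2} states the results. Section~\ref{se3} provides networks for
some elementary tasks, and Section~\ref{se4} proves the upper bound. The lower
bound and the statement on the VC dimension are proved in the Supplement.

\section{Main result}\label{se2}

\begin{theorem}\label{th1}
There are constants $c_1\in\N$ and $c_2,c_3>0$, depending only on $d$ and $p$,
with the following property. Let $0<\gamma<1/2$, let $M\in\N$ be sufficiently
large (depending on $d,p,C,a,\gamma$), and let
\begin{itemize}
\item[\textup{(i)}] $L=5$,
\item[\textup{(ii)}] $r=c_1M^d$,
\item[\textup{(iii)}] $M^{c_2}\le\alpha\le\exp\big(M^{(\ln\ln M)^{\gamma}}\big)$.
\end{itemize}
Then for every $f\in\Hc$ there is $f_{net}\in\F(L,r,\alpha)$ with
\[
\|f_{net}-f\|_{\infty,[-a,a]^d}\le
\frac{c_3\,C a^p}{M^{2p}\,(\ln M+\ln\ln\alpha)^{p/d}}.
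\]
In particular, for the largest $\alpha$ in \textup{(iii)} the error is at most
\[
c_3\,Ca^p\,M^{-2p}\big(\ln M\,(\ln\ln M)^{\gamma}\big)^{-p/d}.
\]
\end{theorem}

This bound is sharp throughout the range (iii), and no other fixed depth gives a
better order.

\begin{theorem}\label{th2}
For every $L\in\N$ there is $c_4=c_4(d,p,C,L)>0$ such that for all $r\ge2$ and
$\alpha\ge3$
\[
\sup_{f\in\Hc}\ \inf_{f_{net}\in\F(L,r,\alpha)}\|f_{net}-f\|_{\infty,[-a,a]^d}
\ge c_4\big(r^2(\ln r+\ln\ln\alpha)\big)^{-p/d}.
\]
\end{theorem}

\begin{remark}
The network in Theorem~\ref{th1} has $W_0\asymp M^{2d}$ weights, so the last
bound there is of order
\[
\big(W_0\ln W_0\,(\ln\ln W_0)^{\gamma}\big)^{-p/d}.
\]
This is of smaller order than the worst-case error of ReLU networks of any fixed
depth with $O(W_0)$ weights. For $\alpha=M^{c_2}$ we are in the setting of
\cite{L21}. There Theorem~\ref{th1} lowers the depth to five and gains the
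factor $(\ln M)^{-p/d}$, which gives the order \eqref{relu}.
\end{remark}

\begin{remark}
The gain over \eqref{relu} grows slowly and uses very large weights. The large
weights are necessary: by Theorem~\ref{th2}, the order \eqref{relu} cannot be
improved as long as $\ln\alpha$ is bounded by a fixed power of $r$. We do not
determine the exact rate for $\alpha$ above the range (iii).
\end{remark}

\begin{corollary}\label{co1}
Let $0<\gamma<1/2$. For large $r$, sigmoid networks with one input, five hidden
layers of width $r$ and unrestricted weights have VC dimension at least
$W_0\ln W_0\,(\ln\ln W_0)^{\gamma}$.
\end{corollary}

The best earlier lower bound for fixed depth that we know has order
$W_0\ln W_0$ (\cite{M94}). The quadratic lower bound of \cite{KS97} uses growing
depth. A polynomial upper bound is given in \cite{KM97}.

\section{Approximating elementary functions by DNNs}\label{se3}

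\subsection{Networks of gates}
We first compute with exact operations and pass to sigmoid neurons at the end. A
\emph{step function} is a nondecreasing function $S:\R\to[0,1]$ with $S(t)=0$
for $t\le-1/32$ and $S(t)=1$ for $t\ge1/32$. A \emph{gate network} has five
layers of gates. A \emph{form} of a layer is an affine function of the outputs
of its gates. The input $\x$ counts as layer zero. Each gate takes forms
$z,z_1,\dots,z_k$ of the preceding layer and returns
\[
S(z),\qquad e^z\qquad\text{or}\qquad z_1\cdots z_k .
\]
These gates have \emph{cost} $1$, $1$ and $2^k$. The output of the network is a
form of the fifth layer. A product with $k=1$ passes a value on to the next
layer. The coefficients of our gate networks will not depend on $S$.

\subsection{Approximation of the exponential function and of products}

\begin{lemma}\label{le1}
Let $\Gamma\ge2$, $1\le k\le\omega$ and $B=\Gamma^{12\omega}$. The function
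$e^z$ on $\{z:e^z\le3\Gamma\}$ and the function $z_1\cdots z_k$ on
$[-2\Gamma,2\Gamma]^k$ can be approximated with error at most $B^{-12}$ by one
hidden layer of $1$ and $2^k$ sigmoid neurons, respectively, with weights
bounded by $B^{42\omega}$.
\end{lemma}

\begin{proof}
For every $\tau$ we have
\begin{equation}\label{tail}
0\le e^z-e^{\tau}\sigma(z-\tau)\le e^{2z-\tau}.
\end{equation}
The choice $e^\tau=B^{13}$ proves the first claim. For the second, let
$\delta=B^{-14}$. The number $(e^{\delta z_i}-1)/\delta$ is bounded by $4\Gamma$
and differs from $z_i$ by at most $4\delta\Gamma^2$. Hence
\[
\prod_{i=1}^k\frac{e^{\delta z_i}-1}{\delta}
=\delta^{-k}\sum_{E\subseteq\{1,\dots,k\}}(-1)^{k-|E|}
\exp\Big(\delta\sum_{i\in E}z_i\Big)
\]
differs from $z_1\cdots z_k$ by at most
$k(4\Gamma)^{k-1}4\delta\Gamma^2\le B^{-13}$. All exponents on the right are at
most $1$. Applying \eqref{tail} with $e^\tau=B^{28\omega}$ to each term adds an
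error of at most $2^k\delta^{-k}e^{2-\tau}\le B^{-13}$.
\end{proof}

\begin{lemma}\label{le2}
Consider a gate network whose layers have cost at most $r$ and whose products
have at most $\omega\ge1$ factors. Let $\Gamma\ge\max\{2,d,r\}$ bound the
absolute values of its coefficients, and also those of its forms and gate
outputs for all $\x\in[-a,a]^d$ and all step functions. Then, for a suitable
step function, its output differs on $[-a,a]^d$ by at most $1/\Gamma$ from a
network in $\F(5,r,\Gamma^{c\omega^2})$.
\end{lemma}

\begin{proof}
Let $B=\Gamma^{12\omega}\ge4096$, and let $S$ be the step function with
$S(t)=\sigma(Bt)$ for $|t|<1/32$. Then
$|S(t)-\sigma(Bt)|\le e^{-B/32}\le B^{-12}$ for all $t$. Replace each step gate
by $\sigma(Bz)$ and the other gates by the networks of Lemma~\ref{le1}. After
merging consecutive affine maps and padding with unused neurons, we have five
hidden layers of width $r$ with weights at most $B^{c\omega}$.

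Let $\Delta_l$ be the largest error of a gate output in layer $l$, with
$\Delta_0=0$. The forms of layer $l$ have errors at most
$\Gamma^2\Delta_l\le B\Delta_l$. As long as this is at most $1$, the perturbed
arguments lie in the domains of Lemma~\ref{le1}. On these domains the
exponential function and the products are $B$-Lipschitz for the maximum norm,
and so is $\sigma(B\,\cdot)$. Therefore $\Delta_{l+1}\le B^2\Delta_l+B^{-12}$.
Induction gives $\Delta_l\le2B^{2l-14}$ for $l\le5$, and the error of the output
is at most $2B^{-3}\le1/\Gamma$.
\end{proof}

\subsection{Approximation of indicator functions and tables}
For $b<b'$ define the \emph{window} $I_{b,b'}(t)=S(t-b)-S(t-b')$. It equals the
indicator function of $[b,b')$ if $t$ has distance at least $1/32$ from $b$ and
$b'$. Windows of non-overlapping intervals are nonnegative and have sum at most
$1$. Set
\[
w(t)=\sum_{j\in\Z}I_{j+1/4,\,j+3/4}(t),\qquad w(\y)=\prod_{\nu=1}^dw(y_\nu).
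\]
Then $w(t)=0$ if $t$ has distance at most $7/32$ from $\Z$. The sum
$w(t)+w(t+1/2)$ telescopes to $1$, and so
\begin{equation}\label{unity}
\sum_{\bv\in\{0,1/2\}^d}w(\y+\bv)=1 .
\end{equation}
The next lemma reads a table with $M^{2d}$ entries at a cost of order $M^d$. It
uses the two-scale partition of \cite{KL21,L21}.

\begin{lemma}\label{le3}
Let $t:[M^2]^d\to\R$. There are three layers of gates, each of cost at most
$cM^d$, with forms $\bu=(u_1,\dots,u_d)$ of the second layer and forms
$\hat w,\hat t$ of the third layer, such that the following holds for every
input $\y\in[0,M^2)^d$ and every step function.
\begin{itemize}
\item[\textup{a)}] $\hat w=w(\y)$ and $|\hat t|\le\max|t|$.
\item[\textup{b)}] If $w(\y)\ne0$, then
$\bu=\y-\lfloor\y\rfloor\in(7/32,25/32)^d$ and $\hat t=t(\lfloor\y\rfloor)$.
\end{itemize}
The products have at most $2d$ factors. All coefficients and values are bounded
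by $cM^2\max\{1,\max|t|\}$.
\end{lemma}

\begin{proof}
Let $\nu\in\{1,\dots,d\}$, $i,j\in[M]$ and $\bi,\bj\in[M]^d$. The first layer
passes on $\y$ and provides
\[
\phi_{\nu,i}=I_{Mi,\,Mi+M}(y_\nu),\qquad
\chi_\nu=\sum_iI_{Mi+1/8,\,Mi+M-1/8}(y_\nu),\qquad
z_\nu=y_\nu-\sum_iMi\,\phi_{\nu,i}.
\]
The second layer passes on $z_\nu$ and $\chi_\nu$. It provides
$\phi_{\bi}=\prod_\nu\phi_{\nu,i_\nu}$ and
\[
\phi'_{\nu,j}=I_{j,\,j+1}(z_\nu),\qquad
\chi'_\nu=\sum_jI_{j+1/4,\,j+3/4}(z_\nu),\qquad
u_\nu=z_\nu-\sum_jj\,\phi'_{\nu,j}.
\]
The third layer has one product for $\hat w$ and one for each $\bj$:
\[
\hat w=\prod_\nu\chi_\nu\chi'_\nu,\qquad
\hat t=\sum_{\bj}\Big(\sum_{\bi}t(M\bi+\bj)\phi_{\bi}\Big)
\prod_\nu\phi'_{\nu,j_\nu}.
\]
The bounds on costs, coefficients and values, including $|\hat t|\le\max|t|$,
follow from the properties of windows.

If $y_\nu$ has distance at most $1/16$ from $M\Z$, then $\chi_\nu=0=w(y_\nu)$.
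Otherwise the $\phi_{\nu,i}$ are exact indicators, so
$z_\nu=y_\nu-M\lfloor y_\nu/M\rfloor$ and $\chi'_\nu=w(y_\nu)$. If in addition
$w(y_\nu)\ne0$, then $y_\nu$ has distance more than $7/32$ from $\Z$. Then
$\chi_\nu=1$ and the $\phi'_{\nu,j}$ are exact indicators too. Thus
$\chi_\nu\chi'_\nu=w(y_\nu)$ in every case, and a) and b) follow.
\end{proof}

\section{Proof of the main result}\label{se4}

\subsection{Idea of the proof of Theorem~\ref{th1}}
We cover $[-a,a]^d$ by $M^{2d}$ cubes. On each cube, $f$ is a Taylor polynomial
plus a remainder of order $M^{-2p}$. We describe this remainder by $n$ bits,
store them as one integer $\theta$, and recover them from
\[
\bit_i(\theta)\approx\sum_{t\in[2^n]}\bit_i(t)\,e^{-\beta(t-\theta)^2}.
\]
Evaluating the sum term by term takes about $2^n$ neurons, which allows only
$n=O(\ln M)$. By using cancellation we evaluate it with $2^{o(n)}$ neurons. The
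proof has \textit{four} key steps:
\begin{enumerate}
\item Encode the remainder by $n$ bits, with relative error of order $n^{-p/d}$.
\item Write a theta sum as a short sum of products.
\item Use this formula to read $n$ bits in two layers.
\item Assemble the network on $2^d$ shifted partitions.
\end{enumerate}

\subsection{Key step 1: A binary code for the Taylor remainder}
Let $\mathcal R$ be the set of $(p,1)$-smooth functions whose derivatives of
orders $0,\dots,q$ vanish at $\mathbf 0$. The following lemma is a version of
the entropy bound of \cite{KT59} in which the approximant is linear in the bits.

\begin{lemma}\label{le4}
For every $n\in\N$ there are functions $\psi_i:[0,1)^d\to[-1,1]$, $i\in[n]$,
such that for each $\varrho\in\mathcal R$ some $\theta\in[2^n]$ satisfies
\[
\Big\|\varrho-\sum_{i\in[n]}\bit_i(\theta)\psi_i\Big\|_{\infty,[0,1)^d}
\le c\,n^{-p/d}.
\]
\end{lemma}

\begin{proof}
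Let $D\subseteq[0,1)^d$ be a half-open dyadic cube with side $2^{-j}$ and lower
corner $\bu_D$. The Taylor polynomial $T_D$ of $\varrho$ of degree $q$ at
$\bu_D$ satisfies $\|\varrho-T_D\|_{\infty,D}\le c_52^{-jp}$. For
$\|\bl\|_1\le q$ let $\varphi_{D,\bl}(\bu)=2^{-jp}(2^j(\bu-\bu_D))^{\bl}$ on
$D$, and let it be zero elsewhere. Put $c_6=c_5+\binom{d+q}{d}$.

We construct functions $\varrho_j$ that are polynomials of degree at most $q$ on
each cube of side $2^{-j}$ and satisfy $|\varrho-\varrho_j|\le c_62^{-jp}$.
Start with $\varrho_0=0$. On a cube $D$ of side $2^{-j}$, $j\ge1$, the
polynomial $T_D-\varrho_{j-1}$ is bounded by $(c_5+2^pc_6)2^{-jp}$. All norms on
the polynomials of degree at most $q$ are equivalent, so its coefficients in the
basis $(\varphi_{D,\bl})_{\bl}$ are bounded by an integer constant $c_7$. Round
them to integers and add the resulting polynomial to $\varrho_{j-1}$. This
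defines $\varrho_j$ on $D$, with the required error.

Now list $\varphi_{D,\bl}$ and $-\varphi_{D,\bl}$, each $c_7$ times, for all
$\bl$ and all cubes with $1\le j\le J$. The list does not depend on $\varrho$,
it has at most $c2^{Jd}$ members, and $\varrho_J$ is the sum of a sublist. Take
the largest $J\ge0$ for which the list has at most $n$ members, and fill it up
with zero functions. Then $2^{-Jp}\le cn^{-p/d}$.
\end{proof}

\subsection{Key step 2: A short formula for a theta sum}
Let $T$ be a large integer, let $V=\{0,1\}^T$ with addition $\oplus$ modulo two,
and put
\[
K=2^T,\qquad R=\lceil2\sqrt{T\ln T}\rceil .
\]
For $g\in V$ let $\Pi_g$ be the $K\times K$ permutation matrix of
$v\mapsto v\oplus g$. Write $\xi\cdot v=\sum_j\xi_jv_j\in\N_0$. The vectors
$e_\xi=((-1)^{\xi\cdot v})_{v\in V}$, $\xi\in V$, form an orthogonal basis, and
$\Pi_ge_\xi=(-1)^{\xi\cdot g}e_\xi$.

We first show that, up to a matrix of small rank, every translation has short
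range. The tool is interpolation on the middle layers of the hypercube, as in
the work of Alman and Williams on matrix rigidity \cite{AW17}.

\begin{lemma}\label{le5}
For every $g\in V$ there is a matrix $A_g$ with the following properties.
\begin{itemize}
\item[\textup{a)}] $A_g(u,v)=0$ if $u$ and $v$ differ in more than $R$
coordinates.
\item[\textup{b)}] $\Pi_g-A_g$ is a linear combination of at most $2K/T^2$ of
the matrices $e_\xi e_\xi^{\top}$.
\item[\textup{c)}] The entries of $A_g$ lie in $K^{-1}\Z$ and are bounded by
$2K^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|g|$ be the number of ones in $g$. Let $i_0,\dots,i_0+R'$ be the integers
$i\in[0,|g|]$ with $|i-|g|/2|\le R/2$. Then $R'\le\min\{R,T\}$. The polynomial
\[
P(x)=(-1)^{i_0}\sum_{j=0}^{R'}(-2)^j\binom{x-i_0}{j}
\]
equals $(-1)^i$ at these integers. On $\{0,\dots,T\}$ it takes integer values
bounded by $2^{T+1}4^T=2K^3$. With the unit vectors $\epsilon_j\in V$ set
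\[
A_g=P\Big(\sum_{j:\,g_j=1}\frac{\Pi_0-\Pi_{\epsilon_j}}{2}\Big)
=\frac1K\sum_{\xi\in V}P(\xi\cdot g)\,e_\xi e_\xi^{\top}.
\]
The first expression gives a) and the second gives c). The eigenvalues of $A_g$
and $\Pi_g$ at $e_\xi$ agree unless $|\xi\cdot g-|g|/2|>R/2$. By Hoeffding's
inequality this happens for at most $2Ke^{-R^2/(2T)}\le2K/T^2$ vectors $\xi$.
\end{proof}

Let $\ell\in\N$ and $m=\ell K^2$. Take $2m$ commuting variables $x_{g,i,v}$ and
$y_{g,i,v}$, where $g,v\in V$ and $i\in[\ell]$. We call $v$ their
\emph{location}. Let $\A$ be the real polynomial algebra in these variables
modulo the squares of all variables. The $4^m$ squarefree monomials form a
basis. The sum $\|F\|_1$ of the absolute values of the coefficients is a
submultiplicative norm. For elements without constant term the exponential
series is finite, and $\exp(F+F')=\exp(F)\exp(F')$. For $U\subseteq V$ let
$\A_U$ be the subalgebra generated by $1$ and the variables located in $U$. We
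study
\[
\Omega=\prod_{g,i,v}(1+x_{g,i,v}\,y_{g,i,v\oplus g})
=\exp\Big(\sum_{g,i}x_{g,i}^{\top}\Pi_g\,y_{g,i}\Big),
\]
where $x_{g,i}$ and $y_{g,i}$ are vectors indexed by $v$.

\begin{lemma}\label{le6}
Let $T$ exceed a suitable absolute constant, and let
$h=2^{\lfloor\log_2T\rfloor}$. Then $\Omega$ is a sum of at most
\[
\exp\big(c\,m\,(\ln T)^{5/2}/\sqrt T\big)
\]
products $\prod_{U\in\Pc}F_U$. In each of them $\Pc$ is a partition of $V$ into
$h$ blocks of equal size, $F_U\in\A_U$ and $\|F_U\|_1\le\exp(16^m)$. The
partition may depend on the product.
\end{lemma}

\begin{proof}
Choose $J=\lfloor T/\log_2h\rfloor$ disjoint groups of $\log_2h$ coordinates.
For $j=1,\dots,J$ let $\Pc_j$ be the partition of $V$ according to the values of
the coordinates in group $j$. Put $\delta=R/J$. This number has order
$(\ln T)^{3/2}/\sqrt T$, so we may assume $\delta<1$. We factor
$\Omega=\Omega_1\Omega_2$, where
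\[
\Omega_1=\exp\Big(\sum_{g,i}x_{g,i}^{\top}A_g\,y_{g,i}\Big),\qquad
\Omega_2=\exp\Big(\sum_{g,i}x_{g,i}^{\top}(\Pi_g-A_g)\,y_{g,i}\Big).
\]

\textit{Step 1: The factor of short range.} For $\z\in\R^J$ let
\[
Q(\z)=\sum_{g,i,u,v}A_g(u,v)\,x_{g,i,u}\,y_{g,i,v}
\prod_{j:\ \Pc_j\text{ separates }u,v}z_j .
\]
This polynomial has degree at most one in each $z_j$. By Lemma~\ref{le5}~a) its
total degree in $\z$ is at most $R$. There are only $m$ variables $x$, so
$Q(\z)^{m+1}=0$. Hence
\[
\exp Q(\z)=\sum_{\bk}E_{\bk}\,\z^{\bk},\qquad \Omega_1=\sum_{\bk}E_{\bk},
\]
with $E_{\bk}\in\A$, where $\bk\in\{0,\dots,m\}^J$ and $\|\bk\|_1\le Rm$.

Fix such a $\bk$. There is an index $j$ with $k_j\le\delta m$. Write
$Q=Q_j+z_jQ_j'$, where $Q_j$ and $Q'_j$ do not depend on $z_j$. The coefficient
of $z_j^{k_j}$ in $\exp Q(\z)$ is
\[
\exp(Q_j(\z))\,Q'_j(\z)^{k_j}/k_j! .
\]
It has degree at most $m$ in each of the other components of $\z$, and $E_{\bk}$
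is one of its coefficients. By interpolation, $E_{\bk}$ is a linear combination
of its values on $\{0,\dots,m\}^J$. Expanding $Q'_j(\z)^{k_j}$ into monomials,
we see that $\Omega_1$ lies in the span of the elements
\begin{equation}\label{span1}
\mu\exp Q_j(\z),\qquad 1\le j\le J,\quad\z\in\{0,\dots,m\}^J,\quad
\mu\text{ a monomial of degree}\le2\delta m .
\end{equation}
Their number is at most $J(m+1)^J(e/\delta)^{2\delta m}$. Each term of $Q_j$ has
both its variables in one block of $\Pc_j$. Therefore the element \eqref{span1}
is a product over the blocks of $\Pc_j$.

\textit{Step 2: The factor of small rank.} This step resembles Barvinok's
treatment of permanents of small rank \cite{B96}. There are $\ell K$ pairs
$(g,i)$. By Lemma~\ref{le5}~b), $\Omega_2$ is a polynomial in $\rho\le4m/T^2$
linear elements $\zeta_1,\dots,\zeta_\rho$, each of the type
$e_\xi^{\top}x_{g,i}$ or $e_\xi^{\top}y_{g,i}$. The logarithmic series, which is
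finite here, expresses $\zeta_l$ as a polynomial in $e^{\zeta_l}-1$. Any product
of more than $2m$ elements without constant term vanishes. So $\Omega_2$ is a
polynomial of degree at most $2m$ in the elements $e^{\zeta_l}-1$. It therefore
lies in the span of the $\binom{2m+\rho}{\rho}$ elements
\begin{equation}\label{span2}
\exp(\nu_1\zeta_1+\dots+\nu_\rho\zeta_\rho),\qquad
\nu_l\in\N_0,\quad\nu_1+\dots+\nu_\rho\le2m .
\end{equation}
Each of these is a product $\prod_X(1+b_XX)$ over all variables $X$, with
integers $|b_X|\le2m$. In particular it is a product over the blocks of any
partition.

\textit{Step 3: The number of terms.} By the first two steps, $\Omega$ lies in
the span of the products $F$ of one element \eqref{span1} and one element
\eqref{span2}. Each $F$ is a product over the blocks of some $\Pc_j$. The
logarithm of their number is at most
\[
\ln J+J\ln(m+1)+2\delta m\ln(e/\delta)+c\,mT^{-2}\ln T
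\le c\,m(\ln T)^{5/2}/\sqrt T ,
\]
where we used $J\le T$ and $m\ge4^T$.

\textit{Step 4: The size of the coefficients.} By Lemma~\ref{le5}~c) we have
$\|Q_j(\z)\|_1\le m^{T+5}$ in \eqref{span1}. So each $F$, and each of its block
factors, has norm at most
\[
(1+m^{T+5})^m(1+2m)^{2m}\le2^{m^2}.
\]
Moreover, $\exp Q_j(\z)$ is a product of factors $1+bxy$ with $b\in K^{-1}\Z$,
and a nonzero monomial uses at most $m$ of the terms $bxy$. Hence $K^mF$ has
integer coefficients. Choose a basis of the span among the elements $K^mF$. It
has $k\le4^m$ members, and some $k\times k$ minor of its coefficient matrix is a
nonzero integer. The coefficients of $\Omega$ are $0$ or $1$. By Cramer's rule,
the coordinates of $\Omega$ in this basis are bounded by $k!\,(K^m2^{m^2})^k$.
Absorb each coordinate, multiplied by $K^m$, into one block factor. The norm of
that factor is then at most $\exp(16^m)$.
\end{proof}

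We apply this to the multilinear polynomial
\[
\Theta_n(X_0,\dots,X_{n-1})
=\sum_{t\in[2^n]}e^{-\beta t^2}\prod_{i\in[n]}X_i^{\bit_i(t)} .
\]
The way in which $t^2$ is distributed over the locations is Toom--Cook
multiplication, arranged as in \cite[Section~2]{F26}.

\begin{lemma}\label{le7}
Let $n$ be sufficiently large and $0<\beta\le2^n$. Then $\Theta_n$ is a sum of
at most $\exp(cn(\ln\ln n)^{5/2}/\sqrt{\ln n})$ products of at most
$\frac14\log_2n$ multilinear polynomials. Each factor has at most
$\exp(cn/\ln n)$ monomials, and its coefficients are bounded by $\exp(2^{cn})$.
\end{lemma}

\begin{proof}
Let $T=\lfloor\frac14\log_2n\rfloor$, $\ell=4\lceil n/K^2\rceil$,
$b=2^{\ell/4}$ and $n'=\ell K^2/4$. Then $n\le n'\le2n$, $m=4n'$ and
$b\ge2^{K^2}\ge(2K)^K$. It suffices to treat $\Theta_{n'}$, since we can set
$X_i=0$ for $i\ge n$ afterwards. We identify $V$ with $[K]$ by binary expansion.

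\textit{Step 1: Distributing the square.} Write $t\in[2^{n'}]$ as
$t=\sum_{v,j\in[K]}t_{v,j}b^{v+Kj}$ with digits $t_{v,j}\in[b]$. We say that
location $v$ \emph{owns} the $n'/K$ bit positions that make up the digits
$t_{v,j}$, $j\in[K]$. Put
\[
P_v(Z)=\sum_{j\in[K]}t_{v,j}Z^j,\qquad P=\sum_{v\in[K]}b^vP_v .
\]
Then $t=P(b^K)$ and $\deg P^2<2K$. Lagrange interpolation gives
\begin{equation}\label{square}
t^2=\sum_{u\in[2K]}\lambda_uP(u)^2,\qquad
\lambda_u=\prod_{u'\in[2K]\setminus\{u\}}\frac{b^K-u'}{u-u'},\qquad
|\lambda_u|\le4^{n'} .
\end{equation}
For $u\in[2K]$ we have $0\le P_v(u)<b(2K)^K\le b^2$.

\textit{Step 2: $\Theta_{n'}$ as an image of $\Omega$.} We read a string of
$\ell$ bits as a pair of numbers in $[b^2]$. A monomial $\mu_v\in\A_{\{v\}}$
determines two such pairs for every $u\in V$. The exponents of
$x_{u\oplus v,i,v}$, $i\in[\ell]$, give the pair \emph{sent to} $u$. The
exponents of $y_{u\oplus v,i,v}$ give the pair \emph{received from} $u$. By its
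definition, $\Omega$ is the sum of those monomials $\prod_v\mu_v$ in which, for
all $u$ and $v$, the pair sent by $v$ to $u$ equals the pair received by $u$
from $v$.

Call $\mu_v$ \emph{admissible} if there are digits $t_{v,j}\in[b]$ such that,
for every $u$, the pair sent to $u$ is $(P_v(u),P_v(u+K))$. These digits are
then unique. In this case let
$(s_v,s'_v)=\sum_ub^u\cdot(\text{pair received from }u)$ and
\[
\Phi_v(\mu_v)=\exp\big(-\beta(\lambda_vs_v^2+\lambda_{v+K}{s'_v}^2)\big)
\prod_iX_i ,
\]
where $i$ runs over the positions owned by $v$ at which these digits have a one.
If $\mu_v$ is not admissible, let $\Phi_v(\mu_v)=0$. For $U\subseteq V$ define a
linear map $\Phi_U$ on $\A_U$ by
$\Phi_U(\prod_{v\in U}\mu_v)=\prod_{v\in U}\Phi_v(\mu_v)$.

The monomials of $\Omega$ in which all $\mu_v$ are admissible correspond
bijectively to the integers $t\in[2^{n'}]$. For them $s_v=P(v)$ and
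$s'_v=P(v+K)$. So \eqref{square} shows that $\Phi_V(\Omega)=\Theta_{n'}$.

\textit{Step 3: Applying Lemma~\ref{le6}.} Different blocks of a partition have
disjoint sets of variables, so
\[
\Phi_V\Big(\prod_{U\in\Pc}F_U\Big)=\prod_{U\in\Pc}\Phi_U(F_U).
\]
Lemma~\ref{le6} thus writes $\Theta_{n'}$ as a sum of the stated number of
products, each with $h\le T$ factors. The factor $\Phi_U(F_U)$ is multilinear in
the $n'/h\le4n/T$ variables $X_i$ owned by the locations in $U$. This bounds its
number of monomials. Finally, $0\le s_v,s'_v\le b^{K+2}\le2^{n'}$ for every
$\mu_v$. So the coefficients of $\Phi_U(F_U)$ are bounded by
$\|F_U\|_1\exp(2K\beta16^{n'})\le\exp(2^{cn})$.
\end{proof}

\subsection{Key step 3: Reading $n$ bits in two layers}

\begin{lemma}\label{le8}
There are a layer of $N$ step or exponential gates with input
$(\theta,\vartheta)$ and functions $D_0,\dots,D_{n-1}$, each a sum of at most
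$k$ products of at most $\omega$ forms of this layer, such that
\begin{equation}\label{decode}
|D_i(\theta,\theta^2)-\bit_i(\theta)|\le2^{-n}
\qquad(\theta\in[2^n],\ i\in[n]).
\end{equation}
Either of the following sets of bounds can be achieved. The bounds on values
hold for all $|\theta|\le2^n$ and $|\vartheta|\le4^n$.
\begin{itemize}
\item[\textup{a)}] $N\le2^{n+1}$ and $k=\omega=1$. Coefficients and values are
bounded by $2^{n+1}$.
\item[\textup{b)}] For a given $\gamma'<1/2$ and all sufficiently large $n$:
$N,k\le\exp(n/(\ln n)^{\gamma'})$ and $\omega\le\log_2n$. Coefficients and
values are bounded by $\exp(2^{cn})$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Take $D_i=\sum_{t\in[2^n]}\bit_i(t)\,I_{t-1/2,\,t+1/2}(\theta)$.

b) Let $\beta=n+2$, substitute $X_j=\exp(2\beta2^j\theta)$, and set
\[
D_i(\theta,\vartheta)=e^{-\beta\vartheta}\big(\Theta_n-\Theta_n|_{X_i=0}\big)
=\sum_{t\in[2^n]}\bit_i(t)\,e^{-\beta(t^2-2t\theta+\vartheta)} .
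\]
The left side of \eqref{decode} is at most
$2\sum_{j\ge1}e^{-\beta j^2}\le4e^{-\beta}\le2^{-n}$. Now insert the formula of
Lemma~\ref{le7}. Every monomial of a factor becomes one gate
$\exp(2\beta t'\theta)$ with $t'\in[2^n]$, and every factor becomes a form. One
more gate and one more factor account for $e^{-\beta\vartheta}$. The bounds
follow from Lemma~\ref{le7}, because
$(\ln\ln n)^{5/2}/\sqrt{\ln n}=o((\ln n)^{-\gamma'})$.
\end{proof}

\subsection{Key step 4: Assembling the network on shifted partitions}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $n$ be an integer with
\begin{equation}\label{nrange}
\ln M\le n\le\ln M\,(\ln\ln M)^{\gamma},
\end{equation}
to be chosen in Step 3. Take either decoder of Lemma~\ref{le8}. We use a) only
if $2^n\le M$, and we use b) with a fixed $\gamma'\in(\gamma,1/2)$.

\textit{Step 1: Network architecture.} Let $H=2a/(M^2-1)\le4a/M^2$. As in
\cite{KL21,L21} we use $2^d$ shifted grids. Fix $\bv\in\{0,1/2\}^d$ and put
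$\y=(\x+a\mathbf 1)/H+\bv$. For $\x\in[-a,a]^d$ this point lies in $[0,M^2)^d$.
For $\mm\in[M^2]^d$, Taylor expansion at $\bu=\mathbf 0$ gives
\begin{equation}\label{local}
f\big(H(\mm+\bu-\bv)-a\mathbf 1\big)
=\sum_{\|\bl\|_1\le q}t_{\bl}(\mm)\,\bu^{\bl}+CH^p\varrho_{\mm}(\bu)
\end{equation}
with $\varrho_{\mm}\in\mathcal R$. For large $M$ we have $H\le1$ and hence
$|t_{\bl}(\mm)|\le C$. Let $\theta(\mm)\in[2^n]$ be the code of $\varrho_{\mm}$
from Lemma~\ref{le4}, and let $\vartheta(\mm)=\theta(\mm)^2$.

Apply Lemma~\ref{le3} in parallel to the tables $t_{\bl}$, $\theta$ and
$\vartheta$. This gives $\bu$ in the second layer and
$\hat w,\hat t_{\bl},\hat\theta,\hat\vartheta$ in the third. Let
$G=n^{\lceil p\rceil}$. The third layer also passes on $\bu$ and computes the
windows $I_{j,j+1}(Gu_\nu)$, $j\in[G]$.

The fourth layer passes on $\hat w$. It contains the gates of the decoder,
applied to $(\hat\theta,\hat\vartheta)$, and the products
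$\hat t_{\bl}\,\bu^{\bl}$ and
$\pi_{\bk}=\prod_\nu I_{k_\nu,k_\nu+1}(Gu_\nu)$ for $\bk\in[G]^d$. Thus
\[
\hat T=\sum_{\bl}\hat t_{\bl}\,\bu^{\bl}\qquad\text{and}\qquad
\hat\psi_i=\sum_{\bk\in[G]^d}\psi_i(\bk/G)\,\pi_{\bk}
\]
are forms of the fourth layer. The fifth layer computes
\[
f_{\bv}(\x)=\hat w\,\hat T
+CH^p\sum_{i\in[n]}\hat w\,\hat\psi_i\,D_i(\hat\theta,\hat\vartheta).
\]
With $k$ and $\omega$ from Lemma~\ref{le8}, this takes at most $1+nk$ products
of at most $\omega+2$ factors. Our gate network is the sum of the $2^d$ networks
$f_{\bv}$.

Each of its layers has cost at most $c(M^d+G^d+N+nk2^{\omega})$. By
\eqref{nrange}, $G^d=M^{o(1)}$. For decoder a) we have $N\le2M$ and
$k=\omega=1$. For decoder b) we have $2^\omega\le n$, and $N$ and $k$ are
$M^{o(1)}$ because
\[
n/(\ln n)^{\gamma'}\le\ln M\,(\ln\ln M)^{\gamma-\gamma'}=o(\ln M).
\]
So for large $M$ every layer has cost at most $c_1M^d$.

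\textit{Step 2: Approximation error.} Let $S$ be any step function. If
$w(\y)=0$, then $f_{\bv}(\x)=0$. Otherwise Lemma~\ref{le3}~b) shows that all
tables are read exactly at $\mm=\lfloor\y\rfloor$ and that $\bu=\y-\mm$. The
left side of \eqref{local} is then $f(\x)$. The $\pi_{\bk}$ are nonnegative,
have sum $1$, and vanish unless $\|\bu-\bk/G\|_\infty\le2/G$. Functions in
$\mathcal R$ are H\"older continuous on $[0,1]^d$ with exponent $\min\{p,1\}$
and constant $c$. With Lemma~\ref{le4} and \eqref{decode} we obtain
\begin{align*}
\Big|\varrho_{\mm}(\bu)-\sum_i\hat\psi_iD_i(\hat\theta,\hat\vartheta)\Big|
&\le\sum_{\bk}\pi_{\bk}\Big|\varrho_{\mm}(\bu)
-\sum_i\bit_i(\theta(\mm))\,\psi_i(\bk/G)\Big|+n2^{-n}\\
&\le cG^{-\min\{p,1\}}+cn^{-p/d}+n2^{-n}\le cn^{-p/d}.
\end{align*}
In both cases $|f_{\bv}(\x)-w(\y)f(\x)|\le c\,w(\y)\,CH^pn^{-p/d}$. Summing over
$\bv$ and using \eqref{unity} gives
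\begin{equation}\label{error}
\Big\|\sum_{\bv}f_{\bv}-f\Big\|_{\infty,[-a,a]^d}\le c\,Ca^pM^{-2p}n^{-p/d}.
\end{equation}

\textit{Step 3: The weights and the choice of $n$.} We apply Lemma~\ref{le2}
with some $\Gamma\ge M^{3p}$. For large $M$ the additional error $1/\Gamma$ then
only changes the constant in \eqref{error}. By Lemma~\ref{le3}~a) we have
$|\hat\theta|\le2^n$ and $|\hat\vartheta|\le4^n$, also where $w(\y)=0$. So the
bounds on values in Lemmas~\ref{le3} and~\ref{le8} hold on the whole cube.

With decoder a), the number of factors in a product is bounded in terms of $d$
and $p$, and we may take $\Gamma=M^c$. The weights of the sigmoid network are
then at most $M^{c_2}$, which defines $c_2$. With decoder b), products have at
most $n$ factors for large $M$. Since $n\ge\ln M$, we may take
$\Gamma=\exp(2^{cn})$. The weights are then at most
$\Gamma^{cn^2}\le\exp(e^{c_8n})$ for a constant $c_8\ge1$.

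Let $\Lambda=\ln\ln\alpha$. By (iii), $\Lambda\le\ln M(\ln\ln M)^\gamma$. If
$\Lambda\le2c_8\ln M$, we use decoder a) with $n=\lfloor\log_2M\rfloor$.
Otherwise we use decoder b) with
$n=\lceil\Lambda/(2c_8)\rceil\le\Lambda/c_8$. In both cases \eqref{nrange} holds
for large $M$, the weights are at most $\alpha$, and $n\ge c(\ln M+\Lambda)$.
The assertion now follows from \eqref{error}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW17} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity.
In \emph{Proc.\ STOC} (2017), 641--652.
\bibitem{BMM98} P.~L.~Bartlett, V.~Maiorov and R.~Meir. Almost linear
VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10
(1998), 2159--2173.
\bibitem{B96} A.~Barvinok. Two algorithmic results for the traveling salesman
problem. \emph{Math.\ Oper.\ Res.} 21 (1996), 65--84.
\bibitem{Cl26} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT.
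Preprint, Hexagon 2610.00577 (2026), as cited in \cite{F26}.
\bibitem{C89} G.~Cybenko. Approximation by superpositions of a sigmoidal
function. \emph{Math.\ Control Signals Systems} 2 (1989), 303--314.
\bibitem{DS93} B.~DasGupta and G.~Schnitger. The power of approximating: a
comparison of activation functions. In \emph{Advances in Neural Information
Processing Systems} 5 (1993).
\bibitem{F26} D.~Frijio. A disproof of the $\tau$-conjecture for Newton
polygons. arXiv:2612.49731 (2026).
\bibitem{KM97} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension
of sigmoidal and general Pfaffian neural networks. \emph{J.~Comput.\ System
Sci.} 54 (1997), 169--176.
\bibitem{KL21} M.~Kohler and S.~Langer. On the rate of convergence of fully
connected deep neural network regression estimates. \emph{Ann.\ Statist.} 49
(2021), 2231--2249.
\bibitem{KS97} P.~Koiran and E.~D.~Sontag. Neural networks with quadratic VC
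dimension. \emph{J.~Comput.\ System Sci.} 54 (1997), 190--198.
\bibitem{KT59} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in functional spaces. \emph{Uspekhi Mat.\ Nauk}
14(2) (1959), 3--86.
\bibitem{L21} S.~Langer. Approximating smooth functions by deep neural networks
with sigmoid activation function. arXiv:2010.04596 (2020).
\bibitem{LSYZ26} B.~Li, Z.~Shen, H.~Yang and S.~Zhang. Optimal tradeoffs between
network size and parameter magnitude in neural approximation and minimax
regression. arXiv:2609.25710 (2026).
\bibitem{LWWZ26} Y.~Liu, Z.~Wang, L.~Wu and S.~Zhang. Smoothness adaptivity in
constant-depth neural networks: optimal rates via smooth activations.
arXiv:2602.19691 (2026).
\bibitem{M94} W.~Maass. Neural nets with superlinear VC-dimension. \emph{Neural
Comput.} 6 (1994), 877--884.
\bibitem{N26} T.~Nagler. Optimal approximation of smooth functions by ReLU
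neural networks. arXiv:2610.22693 (2026).
\bibitem{SYZ22} Z.~Shen, H.~Yang and S.~Zhang. Optimal approximation rate of
ReLU networks in terms of width and depth. \emph{J.~Math.\ Pures Appl.} 157
(2022), 101--135.
\bibitem{T13} L.~N.~Trefethen. \emph{Approximation Theory and Approximation
Practice.} SIAM, 2013.
\bibitem{Y18} D.~Yarotsky. Optimal approximation of continuous functions by very
deep ReLU networks. In \emph{Proc.\ COLT} (2018), 639--649.
\bibitem{ZLZ24} S.~Zhang, J.~Lu and H.~Zhao. Deep network approximation: beyond
ReLU to diverse activation functions. \emph{J.~Mach.\ Learn.\ Res.} 25 (2024).
\end{thebibliography}

\section*{Supplement}
From here on, constants may also depend on $C$ and $L$. We use two published
results.
\begin{itemize}
\item[(A)] (\cite{BMM98}) Consider networks with a fixed number of layers,
$W_0\ge2$ real parameters, a linear output unit, and a piecewise polynomial
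activation function with two breakpoints and degree at most $D$. Their signs
form a class of VC dimension at most $cW_0(\ln W_0+\ln(D+1))$.
\item[(B)] (Bernstein; see \cite[Theorem~8.2]{T13}) Let a function be analytic
and bounded by $1$ inside the ellipse with foci $\pm1$ and sum of semiaxes
$\rho>1$. Then its Chebyshev expansion of degree $D$ has error at most
$2\rho^{-D}/(\rho-1)$ on $[-1,1]$.
\end{itemize}
We also need the usual family of test functions. Let $\eta$ be a $C^\infty$
function with support in $(0,1)^d$ and value $1$ at the centre. The derivatives
of $\sum_{\mm\in[k]^d}\pm\eta(\cdot-\mm)$ up to order $q+1$ are bounded
independently of $k$ and of the signs. Hence, for some $c_9\in(0,1]$, all
functions
\begin{equation}\label{bumps}
\x\mapsto c_9k^{-p}\sum_{\mm\in[k]^d}\pm\eta(k\x-\mm)
\end{equation}
belong to $\Hc$. At the $k^d$ centres of the bumps they take the values
$\pm c_9k^{-p}$ with arbitrary signs.

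\begin{proof}[Proof of Theorem~\ref{th2}]
We replace the sigmoid by a piecewise polynomial, in the spirit of \cite{DS93}.
Let $\tau\ge1$. On the strip $|\operatorname{Im}z|<\pi/2$ the function $\sigma$
is analytic and bounded by $1$. So (B) applies to $\sigma(\tau\,\cdot)$ with
$\rho=1+1/\tau$. For $D=\lceil6\tau^2\rceil$ it gives a polynomial that differs
from $\sigma$ on $[-\tau,\tau]$ by at most $2\tau e^{-3\tau}\le e^{-\tau}$.
Extend it by $0$ on the left and by $1$ on the right. The resulting function
$\tilde\sigma$ satisfies $|\tilde\sigma-\sigma|\le e^{-\tau}$ on $\R$.

Replace $\sigma$ by $\tilde\sigma$ in a network from $\F(L,r,\alpha)$. Since
$\sigma$ is $1$-Lipschitz, the errors in the hidden layers satisfy
$\Delta_1\le e^{-\tau}$ and $\Delta_{l+1}\le e^{-\tau}+r\alpha\Delta_l$. The
output therefore changes by at most $L(r\alpha)^Le^{-\tau}$.

Suppose that the worst-case error in the theorem is less than $c_9k^{-p}/2$ for
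some $k\in\N$, and choose $\tau=\ln(2L(r\alpha)^Lk^p/c_9)$. Then the networks
with activation $\tilde\sigma$ approximate all functions \eqref{bumps} with
error less than $c_9k^{-p}$, so they shatter $k^d$ points. With
$\Lambda=\ln r+\ln\ln\alpha\ge\ln2$, (A) gives
\[
k^d\le c\,r^2(\ln r+\ln\tau)\le c_{10}\,r^2(\Lambda+\ln k).
\]
Take $k=\lceil(\kappa r^2\Lambda)^{1/d}\rceil$ with $\kappa\ge1$. Then
$\ln k\le\ln(2\kappa)+3\Lambda$, and the last inequality implies
$\kappa\le c_{10}(4+\log_2(2\kappa))$. This fails if $\kappa$ is a sufficiently
large constant. For that $\kappa$ the worst-case error is at least
$c_9k^{-p}/2\ge c_4(r^2\Lambda)^{-p/d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Choose $\gamma'\in(\gamma,1/2)$. Apply Theorem~\ref{th1} with $\gamma'$ in place
of $\gamma$, with $d=p=C=a=1$, $M=\lfloor r/c_1\rfloor$ and the largest
admissible $\alpha$. The error is less than $c_9/k$ for some integer
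$k\ge cM^2\ln M(\ln\ln M)^{\gamma'}$. The networks that approximate the
functions \eqref{bumps} then shatter $k$ points. Since $W_0\asymp M^2$ and
$\gamma'>\gamma$, we have $k\ge W_0\ln W_0(\ln\ln W_0)^\gamma$ for large $r$.
\end{proof}

\end{document}
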